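# Optimal Error Exponents for Distributed Dispatch over Directed Networks with Independent Packet Drops

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generators that coordinate over lossy links can fail in two ways. They can miss the optimal dispatch, or they can act inconsistently, so that their prices differ or supply does not meet demand. This paper determines how fast the two probabilities can decay with the number $T$ of communication rounds, over all algorithms, on a known strongly connected digraph with independent packet drops. The answer depends on three cut values $\mu\le\Lambda\le\Sigma$. Exponents $\alpha$ for non-optimality and $\beta$ for inconsistency are jointly achievable exactly when $\alpha\le\mu$ and $\beta\le\alpha+(1-\alpha/\mu)\Gamma$. For exact consistency $\Gamma=\Lambda$, provided $\Lambda\ge\ln2$. This condition holds whenever no link drops more than half of its packets, and the constant $\ln 2$ cannot be lowered. For a tolerance that is $o(1/T)$ but decays subexponentially, $\Gamma=\Sigma$ for all drop probabilities. On symmetric networks the same formulas hold for power balance alone, and the tolerance doubles the best exponent. When $\Lambda\ge\ln 2$, we also obtain the optimal error exponent of binary consensus for any number of agents.**

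***Index Terms*—Distributed algorithms; Economic dispatch; Error exponents; Fundamental limits; Packet drops.**

## I. Introduction

Distributed energy resources (DERs) can be dispatched without a control center. Agents exchange messages until they agree on an incremental cost, and each generator responds to that price. When packets are dropped, agents may hold different prices, and their set points need not add up to the demand.

Several algorithms tolerate packet drops. Wu, Yang, Wu, Kalsi and Johansson [1] combined a dual gradient method with the running sums of [2]. They proved almost sure convergence along subsequences, and left open how the rate depends on the link failure probabilities. Geometric convergence was later obtained in [3], and the rate of running-sum averaging was expressed through Lyapunov exponents in [4]. The method of [5] keeps exact balance, assuming that both ends of a link know whether a packet arrived. Each of these works analyzes a particular iteration.

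This paper asks what the failure probabilities allow for *any* algorithm. We separate two events: missing the optimum, which costs money, and acting inconsistently, which endangers the system. The main contribution is the exact region of exponents at which their probabilities can decay together, for exact consistency when $\Lambda\ge\ln2$, and for small subexponential tolerances on every strongly connected network. The converse allows unlimited packet size, memory and shared randomness. It therefore covers every acknowledgment or commit protocol that runs over the same links.

The problem is related to coordinated attack [6]. Varghese and Lynch [7] settled its randomized version against an adversary that may drop any packet. Solvability of consensus under restricted adversaries is studied in [8], [9], where it is tied to connectivity and broadcast. The closest work is by Fraigniaud, Patt-Shamir and Rajsbaum [10], who consider random drops and prove optimality for two processes. The one-round step of our converse adapts the two-process argument. We extend it to every digraph through a min–max identity for directed cuts. Bajović et al. [11], [12] computed large deviation rates of *linear* consensus iterations, so a cut exponent such as $\Sigma$ is already known for those iterations. The new points are the converses for all algorithms on general digraphs and the tradeoff with optimality. Our matching algorithm uses familiar parts: flooding, the midpoint rule of [13], and a two-stage structure reminiscent of Yamamoto–Itoh coding [14].

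Section II introduces the network and the dispatch problem. Section III gives an example and states the problem. Section IV contains the algorithm and the main results. Section V evaluates the exponents on examples, and Section VI concludes.

## II. Preliminary

### A. Communication Network

Agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a digraph in synchronous rounds. In each round an agent sends on its outgoing links packets computed from its state at the end of the previous round. It then updates its state from the packets that arrive. A sender is not told whether its packet arrived.

**Assumption 1.** *The digraph is strongly connected. Link $e$ drops its packet with probability $q_e\in(0,1)$, independently over links and rounds.*

For a nonempty proper subset $S\subset\mathcal V$, let

$$c(S)=\sum_{e\text{ entering }S}\ln(1/q_e).$$

Thus $e^{-c(S)}$ is the probability that $S$ hears nothing from outside in one round. A *pair* $(S,S')$ consists of two disjoint nonempty sets of agents. They need not cover $\mathcal V$. Define

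$$\mu=\min_S c(S),\qquad \Lambda=\min_{(S,S')}\max\{c(S),c(S')\},\qquad \Sigma=\min_{(S,S')}\big(c(S)+c(S')\big). \tag{1}$$

Then $0<\mu\le\Lambda\le\Sigma\le2\Lambda$. If every $q_e\le1/2$, then $\Lambda\ge\ln2$. The next two lemmas are proved in Appendix A.

**Lemma 1.** $\displaystyle\Lambda=\max_{k\in\mathcal V}\ \min_{S\not\ni k}c(S)$.

We call a maximizing agent $k$ a *best leader*. By Lemma 1, $\Lambda$ can be computed from maximum flows, as can $\mu$. The value $\Sigma$ is the minimum double cut of [15].

**Lemma 2.** *Let $c(S_0)=\mu$. Each of the two minima over pairs in (1) is attained by a pair with $S\subseteq S_0$.*

### B. Dispatch Problem

As in [1], the agents must solve

$$\min\ \sum_i C_i(x_i)\quad\text{subject to}\quad\sum_i x_i=D,\quad x_i\in X_i=[x_i^{\min},x_i^{\max}]. \tag{2}$$

**Assumption 2.** *Each $C_i$ is strictly convex and continuously differentiable, with prices scaled so that $0\le C_i'\le1$ on $X_i$. Initially only agent $i$ knows $C_i$. The network, the $q_e$, the $X_i$ and $D$ are public. So are a current price $\lambda^0\in[0,1]$ and a current dispatch $x^0$, which satisfies $\sum_ix_i^0=D$ and lies in the interior of $\prod_iX_i$.*

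An *instance* is any such vector of costs. Let $x_i(\lambda)$ minimize $C_i(x)-\lambda x$ over $X_i$. Let $\lambda^*$ be the least $\lambda\in[0,1]$ with $\sum_ix_i(\lambda)=D$. The solution of (2) is $x_i^*=x_i(\lambda^*)$. We use the constants

$$w=\min_i\min\{x_i^0-x_i^{\min},\,x_i^{\max}-x_i^0\},\qquad \ell=\max_i(x_i^{\max}-x_i^{\min}),$$

$$\gamma=\frac wN\min\Big\{1,\frac1{4\ell}\Big\},\qquad H=1+N\ell .$$

## III. Motivating Example and Problem Statement

### A. Two Generators

Suppose both links between two generators have drop probability $q$. Agent 1 knows the new dispatch, and both agents should switch to it after $T$ rounds.

If agent 2 switches whenever it has received the plan, they disagree with probability $q^T$. If agent 1 also waits for an acknowledgment, they disagree when the plan arrives and every later reply is lost. This has probability $T(1-q)q^{T-1}$, so the exponent does not improve.

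Now allow partial moves, and let an agent that receives a value move two thirds of the way toward it [16]. The gap shrinks by a factor 3 in every round in which either packet arrives. A gap above $T^{-2}$ then survives with probability only $q^{2T}e^{o(T)}$. We want to know whether these exponents are optimal, and what replaces them on a general digraph.

### B. Problem Statement

A *$T$-round algorithm* specifies arbitrary packet and update rules. It may use a shared random seed, independent of the drops and the costs. After round $T$, agent $i$ outputs a price $\lambda_i$ and a set point $x_i\in X_i$.

Fix an accuracy $\eta\in[0,\gamma/8]$. With suprema taken over instances, the *failure probability* is

$$F=\sup\ \mathbf P\Big(\max_i\max\{|\lambda_i-\lambda^*|,\,|x_i-x_i^*|\}>\eta\Big).$$

The *mismatch* and its two *risks* are

$$M=\max\Big\{\max_{i,j}|\lambda_i-\lambda_j|,\ \Big|\sum_ix_i-D\Big|\Big\},\qquad R(\delta)=\sup\mathbf P(M>\delta),\qquad \bar R=\sup\mathbf E M .$$

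Choose as the risk either $\bar R$ or $R(\delta_T)$ for a given sequence of tolerances $\delta_T$. Exponents $\alpha,\beta\ge0$ are *achievable* if some sequence of $T$-round algorithms has

$$F\to0,\qquad F\le e^{-\alpha T+o(T)},\qquad \text{risk}\le e^{-\beta T+o(T)} .$$

The condition $F\to0$ rules out never moving. Our goal is to find all achievable $(\alpha,\beta)$.

## IV. Main Results

### A. A Two-Stage Dispatch Algorithm

The algorithm first gathers data. It then seeks agreement on the fraction $s_i$ of the redispatch to carry out.

---

**Algorithm 1** (parameters: $t_0\le T$ and, for the midpoint rule, a block length $m$)

1. **Rounds $1,\dots,t_0$.** Each agent forwards all cost functions that it knows. An agent that holds all $N$ after round $t_0$ computes $\lambda^*$ and sets $s_i=1$. Every other agent sets $s_i=0$.

2. **Rounds $t_0+1,\dots,T$.** Every agent that knows $\lambda^*$ attaches it to its packets. One of two rules is used.
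   - *Leader rule.* A fixed best leader $k$ floods $s_k$. Each agent that receives this value replaces $s_i$ by it.
   - *Midpoint rule.* The rounds are divided into blocks of $m$, and leftover rounds are idle. At the start of a block, agent $i$ sets $\underline s_i=\overline s_i=s_i$. In each round it sends both numbers and keeps the smallest $\underline s$ and largest $\overline s$ seen. At the end of the block it sets $s_i=(\underline s_i+\overline s_i)/2$.

3. **Output.** $\lambda_i=\lambda^0+s_i(\lambda^*-\lambda^0)$ and $x_i=x_i^0+s_i\,(x_i(\lambda^*)-x_i^0)$.

---

Positive values always travel together with $\lambda^*$. Hence an agent with $s_i>0$ can compute its output, and the output lies in $X_i$.

**Remark 1.** Stage 1 floods cost functions, so it is not designed for small packets or privacy. Stage 2 sends at most three numbers per packet. The midpoint rule needs no knowledge of the $q_e$.

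### B. Optimal Exponents

Write $\pi_K(n)=(n+1)^Ne^{-K(n-N)}$. The first lemma is proved in Appendix B.

**Lemma 3 (Achievability).** *Under Assumptions 1 and 2, Algorithm 1 has $F\le N\pi_\mu(t_0)$. With the leader rule, both $R(0)$ and $\bar R/H$ are at most $N\pi_\mu(t_0)\,\pi_\Lambda(T-t_0)$. If $\delta_T\to0$ and $\ln(1/\delta_T)=o(T)$, then the midpoint rule with a suitable $m$ has*

$$R(\delta_T)\le e^{-\mu t_0-\Sigma(T-t_0)+o(T)} .$$

Say that the network has a *two-way bottleneck* if $c(S_0)=c(\mathcal V\setminus S_0)=\mu$ for some $S_0$. Every *symmetric* network has one, meaning one in which each link has a reverse link with the same drop probability. By *removing prices* we mean deleting the terms in $\lambda_i$ from the definitions of $F$ and $M$, so that $M$ is just the power imbalance.

**Lemma 4 (Converse).** *Under Assumptions 1 and 2, every $T$-round algorithm satisfies $2F\ge e^{-\mu T}$. Moreover, for each $t_0\in\{0,\dots,T\}$,*

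$$2F+6\,e^{\Lambda(T-t_0)}R(\delta)\ge e^{-\mu t_0}\quad\text{if }\Lambda\ge\ln2\text{ and }3^T\delta\le\gamma/4, \tag{3}$$

$$2F+\frac{24}{\gamma}\,e^{\Lambda(T-t_0)}\bar R\ge e^{-\mu t_0}\quad\text{if }\Lambda\ge\ln2, \tag{4}$$

$$2F+4T\,e^{\Sigma(T-t_0)}R(\delta)\ge e^{-\mu t_0}\quad\text{if }2T\delta\le\gamma/4. \tag{5}$$

*If the network has a two-way bottleneck, these bounds remain true with prices removed.*

The proof is in Section IV-C. The two lemmas give the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. The achievable exponents are exactly those with*

$$\alpha\le\mu,\qquad \beta\le\alpha+\Big(1-\frac\alpha\mu\Big)\Gamma, \tag{6}$$

*in each of the following cases.*

*(a) $\Gamma=\Lambda$, if $\Lambda\ge\ln2$ and the risk is either $\bar R$, or $R(\delta_T)$ with $3^T\delta_T\to0$. This includes exact consistency, $\delta_T=0$.*

*(b) $\Gamma=\Sigma$, for arbitrary drop probabilities, if the risk is $R(\delta_T)$ with $T\delta_T\to0$ and $\ln(1/\delta_T)=o(T)$.*

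*Proof.* Given $\alpha\le\mu$, take $t_0=\max\{\lceil\sqrt T\rceil,\lfloor\alpha T/\mu\rfloor\}$ in Lemma 3. Use the leader rule in case (a) and the midpoint rule in case (b). This achieves (6).

Conversely, let $(\alpha,\beta)$ be achievable. The bound $2F\ge e^{-\mu T}$ gives $\alpha\le\mu$. Let $t_0=\lfloor\theta T\rfloor$, where $\theta=0$ or $0<\theta<\alpha/\mu$. For large $T$ we have $2F\le e^{-\mu t_0}/2$. The appropriate one of (3)–(5) then gives $\beta\le\theta\mu+(1-\theta)\Gamma$. Let $\theta\to\alpha/\mu$. ∎

**Theorem 2 (Power balance alone).** *Let Assumptions 1 and 2 hold, let the network have a two-way bottleneck, and remove prices. For the risks in Theorem 1(a), if $\mu\ge\ln2$, the achievable region is $\{\alpha\le\mu,\ \beta\le\mu\}$. For the risks in Theorem 1(b), it is $\{\alpha\le\mu,\ \alpha+\beta\le2\mu\}$.*

*Proof.* Here $\Lambda=\mu$ and $\Sigma=2\mu$. Removing prices cannot increase $F$ or $M$, so Lemma 3 still applies. Repeat the proof of Theorem 1, using the last statement of Lemma 4. ∎

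Thus on a symmetric network with $\mu\ge\ln2$, no protocol keeps exact balance with a better exponent than plain flooding, which is Algorithm 1 with $t_0=T$. A vanishing tolerance such as $T^{-2}$ doubles the best exponent.

The method also applies to the consensus problem of [10]. Each agent has an input in $\{0,1\}$ and outputs a number in $[0,1]$. If all inputs are equal, every agent must output that input.

**Corollary 1.** *Let Assumption 1 hold with $\Lambda\ge\ln2$. For $T$-round consensus, the least possible worst-case probability of disagreement lies between $e^{-\Lambda T}$ and $\pi_\Lambda(T)$. The same holds for the expected largest difference between outputs. On the complete graph with common drop probability $q$ and $q^{N-1}\le1/2$, both equal $q^{(N-1)T}$ up to a factor polynomial in $T$.*

This is proved at the end of Section IV-C.

**Remark 2.** The constant $\ln2$ cannot be lowered. Take two agents with $q>1/2$, and let each adopt any value it receives [10]. Different values become equal exactly when just one of the two packets arrives. Disagreement therefore persists with probability $(q^2+(1-q)^2)^T$, and $q^2+(1-q)^2<q$. Used as Stage 2, this rule beats $\Lambda=\ln(1/q)$.

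For $\Lambda<\ln2$ we obtain only bounds on the region in case (a). It contains (6) with $\Gamma=\Lambda$, and is contained in (6) with $\Gamma=\Sigma\le2\Lambda$. The second inclusion follows from (5) and $\bar R\ge T^{-2}R(T^{-2})$.

**Remark 3.** Theorem 2 needs a hypothesis on the network. Let agents 1 and 2 each be linked to a hub. Links from the hub have drop probability $q$, and links to it have $q'<q$, so $\Lambda=\ln(1/q)$. Suppose the hub's range can offset any moves of the other two agents.

After $\lceil\sqrt T\rceil$ rounds of flooding, each of agents 1 and 2 that holds all the data commits to $x_i^*$ and keeps reporting its move. The hub offsets the reported moves. Imbalance requires a report that never arrives, so its exponent is at least $\ln(1/q')>\Lambda$.

**Remark 4.** No deadline need be fixed in advance. Run copies of Algorithm 1 with deadlines $n^2$, sharing the flooding of costs, and hold the output of the latest finished copy. This preserves the exponents in Theorem 1, if each copy uses the smallest tolerance required while its output is held. The failure probabilities are summable. By the Borel–Cantelli lemma, the whole output sequence then equals the optimum after an almost surely finite time.

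### C. Proof of Lemma 4

The key step shows that if two disjoint groups rarely disagree, then cutting one of them off rarely changes its output.

**Lemma 5.** *Let $(S,S')$ be a pair. Let $A$ and $B$ be real functions of the final states of the agents in $S$ and $S'$, respectively. Let $n=T-t_0$, and let $\mathbf P_0$ be the law conditioned on an event determined by the drops in rounds $1,\dots,t_0$. Let $A_t$ be the value that $A$ takes when all packets entering $S$ after round $t$ are deleted. Then, for $\delta\ge0$,*

$$\mathbf P_0(|A-A_{t_0}|>2n\delta)\le 2n\,e^{(c(S)+c(S'))n}\,\mathbf P_0(|A-B|>\delta). \tag{7}$$

*If $Q:=e^{-\max\{c(S),c(S')\}}\le1/2$, then also*

$$\mathbf P_0(|A-A_{t_0}|>3^n\delta)\le3Q^{-n}\,\mathbf P_0(|A-B|>\delta),\qquad \mathbf E_0|A-A_{t_0}|\le3Q^{-n}\,\mathbf E_0|A-B| . \tag{8}$$

*Proof.* Condition on the seed, on the first $t_0$ rounds, and on the outcomes of all links that enter neither $S$ nor $S'$. It suffices to prove the bounds under this conditioning.

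For $t>t_0$, let $\xi_t$ and $\zeta_t$ be the vectors of delivery indicators in round $t$ on the links entering $S$ and $S'$, respectively. These two sets of links are disjoint, so all the vectors are independent. Put

$$Q_1=\mathbf P(\xi_t=0)=e^{-c(S)},\qquad Q_2=\mathbf P(\zeta_t=0)=e^{-c(S')},\qquad P_i=1-Q_i .$$

Define $B_t$ like $A_t$, with $S'$ in place of $S$.

The states in $S$ after round $t$ do not depend on $\zeta_t$, and in the definition of $A_t$ nothing enters $S$ later. Hence $A_t$ depends only on $\xi_t$ and on earlier rounds. Likewise, $B_t$ depends only on $\zeta_t$ and on earlier rounds. Setting $\xi_t=0$ turns $A_t$ into $A_{t-1}$, and setting $\zeta_t=0$ turns $B_t$ into $B_{t-1}$. Since $A_T=A$,

$$A-A_{t_0}=\sum_{t=t_0+1}^T\big[(A_t-B_t)-(A_{t-1}-B_t)\big]. \tag{9}$$

*Step 1: proof of (7).* The variable $A_t-B_t$ has the law of $A-B$ conditioned on $\xi_u=0$ and $\zeta_u=0$ for all $u>t$. The variable $A_{t-1}-B_t$ has that law conditioned also on $\xi_t=0$. Both conditioning events have probability at least $(Q_1Q_2)^n$. A union bound over the $2n$ differences in (9) gives (7).

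*Step 2: one round.* Let either $\rho_t(u)=\mathbf 1\{|u|>3^{T-t}\delta\}$ for all $t$, or $\rho_t(u)=|u|$ for all $t$. In both cases $\rho_t$ is even, $\rho_{t-1}\le\rho_t$, and

$$\rho_{t-1}(u_1+u_2+u_3)\le\rho_t(u_1)+\rho_t(u_2)+\rho_t(u_3). \tag{10}$$

Fix the rounds before $t$. Write $a_0=A_{t-1}$ and $b_0=B_{t-1}$. Let $a$ and $b$ be the values of $A_t$ and $B_t$ when $\xi_t$ and $\zeta_t$ are drawn independently, each conditioned to be nonzero. The conditional mean of $\rho_t(A_t-B_t)$ is

$$Q_1Q_2\,\rho_t(a_0-b_0)+Q_1P_2\,\mathbf E\rho_t(a_0-b)+P_1P_2\,\mathbf E\rho_t(b-a)+P_1Q_2\,\mathbf E\rho_t(a-b_0).$$

The last three arguments sum to $a_0-b_0$. By (10), the mean is at least

$$\big(Q_1Q_2+\min\{Q_1P_2,\,P_1P_2,\,P_1Q_2\}\big)\,\rho_{t-1}(a_0-b_0).$$

Since $\min\{Q_1,Q_2\}\le1/2$, the product $P_1P_2$ is at least one of the other two products in the minimum. The coefficient is therefore $\min\{Q_1,Q_2\}=Q$. Writing $\varepsilon_t=\mathbf E\rho_t(A_t-B_t)$, we obtain

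$$\varepsilon_t\le Q^{-(T-t)}\varepsilon_T,\qquad t_0\le t\le T. \tag{11}$$

*Step 3: proof of (8).* Conditioning on $\xi_t=0$ gives $\mathbf E\rho_t(A_{t-1}-B_t)\le\varepsilon_t/Q$. The total mean of the $\rho_t$-values of the $2n$ differences in (9) is thus at most

$$(1+Q^{-1})\sum_{j=0}^{n-1}Q^{-j}\varepsilon_T\le\frac{1+Q}{1-Q}\,Q^{-n}\varepsilon_T\le3Q^{-n}\varepsilon_T .$$

For $\rho_t(u)=|u|$ this is the second bound in (8). For the indicators, if they all vanish then $|A-A_{t_0}|\le2\delta\sum_{j<n}3^j\le3^n\delta$. This gives the first bound. ∎

We now prove Lemma 4. Choose $S_0$ with $c(S_0)=\mu$, and an agent $k\notin S_0$. Let instance $I$ have

$$C_i'(x)=\frac12+\frac{x-x_i^0}{4\ell}\quad\text{for all }i .$$

Obtain $I'$ by adding $w/(4\ell)$ to $C_k'$. Both instances satisfy Assumption 2. In $I$ we have $\lambda^*=1/2$ and $x^*=x^0$. In $I'$ we have $\lambda^*=1/2+w/(4\ell N)$ and $x_i^*=x_i^0+w/N$ for $i\ne k$.

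By Lemma 2, choose a pair with $S\subseteq S_0$ that attains $\Lambda$, for (3) and (4), or $\Sigma$, for (5). Let $A$ be the price of one agent in $S$, and $B$ the price of one agent in $S'$. When prices are removed, take $S_0$ to be the two-way bottleneck and use instead

$$S=S_0,\qquad S'=\mathcal V\setminus S_0,\qquad A=\frac1{|S|}\sum_{i\in S}x_i,\qquad B=\frac1{|S|}\Big(D-\sum_{i\in S'}x_i\Big).$$

In both cases $|A-B|\le M$. The optimal values of $A$ in the two instances differ by at least $\gamma$. Unless the algorithm fails, $A$ is within $\eta$ of its optimal value.

Run both instances with the same drops and seed. Let $\mathbf P_0$ condition on the loss of every packet entering $S_0$ in rounds $1,\dots,t_0$. This event has probability $e^{-\mu t_0}$, so $\mathbf P_0\le e^{\mu t_0}\mathbf P$. On this event the agents in $S_0$ have the same states in both instances after round $t_0$. Since $S\subseteq S_0$, the value $A_{t_0}$ is the same in both instances.

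Because $2\eta+2(\gamma/4)<\gamma$, in at least one instance either the algorithm fails or $|A-A_{t_0}|>\gamma/4$. Consequently,

$$1\le2e^{\mu t_0}F+\sum_{I,\,I'}\mathbf P_0\big(|A-A_{t_0}|>\gamma/4\big). \tag{12}$$

For $t_0=T$ the sum vanishes, which gives $2F\ge e^{-\mu T}$. Bounding the sum by the first part of (8) gives (3). Markov's inequality and the second part of (8) give (4), and (7) gives (5). ∎

*Proof of Corollary 1.* Take a pair attaining $\Lambda$. Give input 0 to the agents in $S$ and input 1 to all others. Let $A$ and $B$ be the outputs of an agent in $S$ and an agent in $S'$.

If $S$ is cut off from the start, its agents cannot distinguish this input from the all-zero input. That loss pattern has positive probability, so $A_0=0$. Likewise $B_0=1$. Now (11), with $t_0=0$ and $\delta=0$, gives both lower bounds.

For the upper bounds, flood the input of a best leader. Agents that do not receive it output their own inputs. Apply item (ii) of Appendix B. On the complete graph, $c(S)=|S|(N-|S|)\ln(1/q)$, so $\Lambda=(N-1)\ln(1/q)$. ∎

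## V. Case Studies

The values below are computed from (1). They are not simulation results.

### A. The Five-Bus Network with Equal Drop Probabilities

The network in [1] has links $4\to1$, $1\to2$, $1\to3$, $2\to3$, $5\to3$, $5\to4$, $2\to5$ and $3\to5$. Let all of them have drop probability $0.1$.

Agent 4 has one incoming and one outgoing link, so $\{4\}$ is a two-way bottleneck and $\mu=\ln10$. By (3), every algorithm with $F\le1/4$ is out of balance with probability at least $10^{-T}/12$ in the worst case over instances. With tolerance $T^{-2}$, the optimal risk is $100^{-T}e^{o(T)}$.

### B. Different Drop Probabilities

Section V-B of [1] gives these links the drop probabilities $0.1$, $0.12$, $0.08$, $0.13$, $0.03$, $0.05$, $0.15$ and $0.09$, in the order above. The only set with $c(S)<\ln10$ is $\{2\}$, and $c(\{1\})=\ln10$. The best decay factors per round are therefore as follows.

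| Event | Best factor per round |
|---|---|
| Missing the optimum | $e^{-\mu}=0.12$ |
| Any mismatch | $e^{-\Lambda}=0.1$ |
| Mismatch above $T^{-2}$ | $e^{-\Sigma}=0.012$ |

The last two factors are attained with $\alpha=0$. The best leader is agent 2, which has the worst reception.

### C. One Poor Receiver

Take a complete graph in which links into agent 1 have drop probability $e^{-v}$ and all other links have $e^{-u}$, where $v<u$. In every pair, one set misses agent 1 and has cost at least $(N-1)u$. It follows that

$$\mu=(N-1)v,\qquad\Lambda=(N-1)u,\qquad\Sigma=(N-1)(u+v).$$

As $v\to0$, the exponent for reaching the optimum vanishes. The exponent $\Lambda$ for acting consistently is unaffected, provided the poor receiver leads.

## VI. Conclusions

Under independent packet drops, three cut values determine how reliably any algorithm can dispatch over a strongly connected digraph. The optimality exponent trades linearly against the consistency exponent, for exact consistency when $\Lambda\ge\ln2$ and for subexponential tolerances of order $o(1/T)$.

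Three cases are not settled here. For $\Lambda<\ln2$, the best exponent of exact consistency is located only within a factor of two. Exponentially small tolerances between the two ranges of Theorem 1 are not characterized. The exponent of power balance alone remains open on networks without a two-way bottleneck.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $K=\max_k\min_{S\not\ni k}c(S)$. For any agent $k$ and any pair, one of the two sets misses $k$. Hence $\Lambda\ge K$.

For the reverse inequality, every agent is missed by some set with $c(S)\le K$, so these sets have empty intersection. Choose a minimal subfamily $S_1,\dots,S_h$ with empty intersection. Then $h\ge2$. Put $U_i=\bigcap_{j\ne i}S_j$. The $U_i$ are nonempty by minimality. They are pairwise disjoint, and $U_i\cap S_i=\emptyset$.

A link enters at most one $U_i$. If it enters $U_i$, its tail lies outside some $S_j$ with $j\ne i$, so it also enters $S_j$. Therefore

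$$\sum_ic(U_i)\le\sum_jc(S_j)\le hK .$$

Some $U_i$ has $c(U_i)\le K$, and the pair $(U_i,S_i)$ shows that $\Lambda\le K$. ∎

*Proof of Lemma 2.* Start from an optimal pair $(S,S')$. If $S\cap S_0=\emptyset$, use $(S_0,S)$, noting that $c(S_0)\le c(S')$. If $S\cup S_0=\mathcal V$, then $S'\subseteq S_0$, and we use $(S',S)$. Otherwise, submodularity of directed cuts gives

$$c(S\cap S_0)\le c(S)+c(S_0)-c(S\cup S_0)\le c(S),$$

and we use $(S\cap S_0,S')$. In no case does the maximum or the sum of the two costs increase. ∎

## Appendix B: Proof of Lemma 3

Consider a process that grows in at most $N$ rounds before it finishes. Suppose that, while unfinished, it fails to grow in each round with conditional probability at most $e^{-K}$. There are at most $(n+1)^N$ choices for the set of growth rounds among the first $n$. By a union bound, the process is unfinished after $n$ rounds with probability at most $\pi_K(n)$. We use this three times.

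(i) When one agent floods a message, the uninformed set $U$ stays unchanged in a round with probability $e^{-c(U)}\le e^{-\mu}$. So Stage 1 leaves some agent without all the data with probability at most $N\pi_\mu(t_0)$.

(ii) When a best leader floods a message, $c(U)\ge\Lambda$ by Lemma 1. So the flood is incomplete after $n$ rounds with probability at most $\pi_\Lambda(n)$.

(iii) Fix two agents and a block of $m$ rounds. Going backward in time from the end of the block, track the two sets of agents whose states can reach them. While these sets are disjoint, neither grows with probability at most $e^{-\Sigma}$. Call the block *good* if every two agents are reached by the starting state of some common agent. A block is bad with probability at most $N^2\pi_\Sigma(m)$.

If Stage 1 informs everyone, all $s_i$ equal 1 and remain so. The output is then optimal and $M=0$. With (i), this proves the bound on $F$. In every case, since $\sum_i(x_i^*-x_i^0)=0$,

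$$M\le H\,\big(\max_is_i-\min_is_i\big).$$

With the leader rule, $M>0$ requires both an incomplete Stage 1 and an incomplete flood in Stage 2. These events depend on different rounds and are independent. Since $M\le H$, the bounds on $R(0)$ and $\bar R$ follow.

With the midpoint rule, the spread $\max_i s_i-\min_i s_i$ never increases. In a good block it at least halves. Indeed, any two agents $i,j$ both receive some common starting value $z$. Their new values satisfy $s_i\le(z+\max s)/2$ and $s_j\ge(\min s+z)/2$, where the extrema are taken at the start of the block.

Put

$$r=\lceil\log_2(H/\delta_T)\rceil,\qquad m=\lceil\sqrt{T/r}\,\rceil,\qquad J=\lfloor(T-t_0)/m\rfloor .$$

Then $m\to\infty$ and $mr=o(T)$. The event $M>\delta_T$ requires an incomplete Stage 1 and fewer than $r$ good blocks. If $J\ge r$, the latter has probability at most

$$2^J\big(N^2\pi_\Sigma(m)\big)^{J-r}=e^{-\Sigma(T-t_0)+o(T)} .$$

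If $J<r$, then $T-t_0=o(T)$, and the trivial bound 1 has the same form. Multiplying by the bound in (i) completes the proof. ∎
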